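# RELAXATION IN AN ARBITRARY ORDER WITHOUT SYMMETRY: A LOGARITHMIC THRESHOLD, WITH APPLICATION TO NETWORK EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, how contractive a mapping of $n$ blocks of variables must be in the Euclidean norm for its blocks to be relaxed in an arbitrary order. A Lipschitz constant below $1/(48+6\log_2 n)$ suffices, whereas the classical maximum-norm argument requires $1/\sqrt n$. The mapping may be nonlinear and need not have a potential. Delays may be unbounded, provided that each update reads a single past iterate and that the reads of each block advance in time. The logarithm is necessary even for the cyclic order without delays. For linear iterations with zero diagonal, the optimally scaled spectral norm decides convergence under all such schedules, up to a factor $O(\log n)$. We apply the result to strongly monotone variational inequalities over product sets, and to node relaxation in networks of elastic markets with weak asymmetric interactions.

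**Key words:** variational inequalities, networks, relaxation methods, asynchronous iterations.

## RÉSUMÉ

Une contraction euclidienne de rapport inférieur à $1/(48+6\log_2 n)$ peut être relaxée bloc par bloc dans un ordre arbitraire, même avec des retards non bornés, pourvu que chaque mise à jour lise un seul itéré et que les lectures de chaque bloc progressent dans le temps. Ce seuil est optimal à un facteur constant près. Nous en donnons des applications aux inéquations variationnelles et aux réseaux de marchés élastiques.

**Mots clés :** inéquations variationnelles, réseaux, relaxation, itérations asynchrones.

## 1. The relaxation algorithm.

Let $\Phi$ be the product of $n$ nonempty closed convex sets $\Phi_i\subset R^{d_i}$. For $v=(v_1,\dots,v_n)$, let $|v_i|$ be the Euclidean norm of the block $v_i$, and put

$$\|v\|^2=\sum_i|v_i|^2,\qquad \|v\|_1=\sum_i|v_i|,\qquad \|v\|_\infty=\max_i|v_i|.$$

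The variational inequality $VIP(\Phi,F)$ asks for $x\in\Phi$ such that $\langle F(x),x-y\rangle\le0$ for all $y\in\Phi$. Projection and diagonalization methods recast it as an equation $x=T(x)$, where $T$ maps $\Phi$ into itself and

$$\|T(x)-T(y)\|\le\theta\|x-y\|\qquad\forall x,y\in\Phi. \tag{1}$$

If $\theta<1$, there is a unique fixed point $x^*$, and updating all blocks simultaneously converges to it (see Pang and Chan [19], Dafermos [9]). We study what happens when the blocks are updated one at a time, in an order that we do not control.

**Relaxation algorithm**

1. Let $x^0\in\Phi$ and $t=0$.
2. Select a block $i=i_t$ and a *read time* $\tau_t\in\{0,\dots,t\}$.
3. Set $x_i^{t+1}=T_i(x^{\tau_t})$, and $x_j^{t+1}=x_j^t$ for $j\ne i$.
4. Increase $t$ by one and return to step 2. □

The schedule $(i_t,\tau_t)$ is *admissible* if every block is selected infinitely often, and if the successive read times of each block are nondecreasing and tend to infinity. No bound is placed on the delays or on the time between two selections of a block. The choice $\tau_t=t$ gives the Gauss–Seidel method in an arbitrary order. Delays of the kind allowed here arise when each block has its own processor, which repeatedly takes a snapshot of the memory, computes, and writes.

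We group the steps into *rounds*. Put $t_0=0$. Let $t_{r+1}$ be the least $t$ such that every block has been relaxed, at some step before $t$, with a read time at least $t_r$.

Two classical mechanisms make the order irrelevant. The first is a potential function, as in Ostrowski's work on symmetric systems [17], or the dual function used by Bertsekas, Hosein and Tseng [5] for separable network flows. Marcotte [16], at the end of his study of a primal-dual extragradient method, pointed out that asymmetric problems have no evident counterpart of this function, and that his nodes could not be treated in an arbitrary order.

The second mechanism is contraction in a maximum norm (Chazan and Miranker [7], Baudet [2], Bertsekas and Tsitsiklis [6]). Under (1) alone it gives convergence when $\theta<1/\sqrt n$. This is best possible if an update may read each block at a different past time: Chazan and Miranker proved that the iteration $x\mapsto Ex$ then requires $\rho(|E|)<1$, where $\rho$ is the spectral radius and $|E|$ is the matrix of absolute values. We know of no earlier improvement on the order $1/\sqrt n$ for unrestricted orders of relaxation, even without delays.

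Define

$$c_n=6\,(8+\log_2 n).$$

**Theorem 1.** *Let $T$ satisfy (1) with $q=c_n\theta<1$. Then the relaxation algorithm converges to $x^*$ under every admissible schedule, and*

$$\|x^t-x^*\|\le\frac{\sqrt2\,q^{\,r}}{1-q}\,\|x^0-x^*\|\qquad\text{for all } t\ge t_r. \tag{2}$$

Theorem 1 is proved in section 2. Section 4 shows that $c_n$ cannot be replaced by a quantity of order smaller than $\log n$.

**Remark.** For a cyclic order and a linear mapping, a logarithm is familiar from the norm of triangular truncation (Kwapień and Pełczyński [13], Oswald [18]). The usual dyadic argument, due to Rademacher and Menshov, pays the logarithm of the *number of steps* in a round. Here that number is unbounded. The point of the proof is to pay only the logarithm of the number of blocks.

## 2. A measure of oscillation.

In place of a function of the current iterate, we use a norm on whole trajectories. A *trajectory* is a finite sequence $y=(y(1),\dots,y(p))$ of block vectors, always preceded by $y(0)=0$. Define

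$$\begin{aligned}
\operatorname{var}(y)&=\sum_{t=1}^p\|y(t)-y(t-1)\|_1,\\
V_s(y)&=\min\{\operatorname{var}(b):\ \|y(t)-b(t)\|_\infty\le s\ \text{ for all } t\},\\
W(y)&=\Big(2\int_0^\infty V_s(y)\,ds\Big)^{1/2}.
\end{aligned}$$

The minimum is over trajectories $b$ of length $p$. Thus $V_s(y)$ is the least movement needed to follow $y$ within the tolerance $s$. It is bounded, nonincreasing in $s$, and zero for large $s$, so $W(y)$ is finite. Also $W(ay)=|a|W(y)$ for every scalar $a$.

The quantity $V_s$ is essentially the truncated variation of Łochowski [15]. The norm $W$ is a real interpolation norm between bounded variation and boundedness, of the kind considered by Bergh and Peetre [3].

A trajectory $z$, of any length, is a *resampling* of $y$ if $z_i(t)=y_i(\pi_i(t))$, where each $\pi_i$ is a nondecreasing map into $\{0,\dots,p\}$. Different blocks may use different maps.

**Lemma 1.**

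*(i) $\|y(t)\|\le W(y)$ for all $t$.*

*(ii) $W(y+z)\le W(y)+W(z)$.*

*(iii) If $z$ is a resampling of $y$, then $W(z)\le W(y)$.*

*(iv) If $(t'_j,t''_j]$ are disjoint subintervals of $(0,p]$ with integer endpoints, then*

$$\sum_j\sum_i\big(|y_i(t''_j)-y_i(t'_j)|-2s\big)_+\le V_s(y).$$

**Proof.** Let $b$ attain $V_s(y)$. Block $i$ of $b$ travels at least $(|y_i(t)|-s)_+$ before time $t$. Summing over $i$ and integrating over $s$ gives (i). On the $j$-th interval, the same block travels at least $(|y_i(t''_j)-y_i(t'_j)|-2s)_+$, which gives (iv). Resampling $b$ by the maps $\pi_i$ keeps the tolerance and does not increase the variation, which gives (iii).

Finally, for $0<a<1$ we have $V_s(y+z)\le V_{as}(y)+V_{(1-a)s}(z)$. Hence

$$W(y+z)^2\le W(y)^2/a+W(z)^2/(1-a),$$

and the infimum over $a$ gives (ii). □

By (iii), an arbitrary order of relaxation cannot increase $W$. The next lemma shows that a Euclidean contraction can increase it only logarithmically, whatever the length of the trajectory.

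**Lemma 2.** *Let $x$ and $y$ be trajectories of length $p$ such that*

$$\|y(t)-y(t')\|\le\theta\|x(t)-x(t')\|\qquad\text{for all } 0\le t,t'\le p.$$

*Then $W(y)\le c_n\theta\,W(x)$.*

**Proof.** By homogeneity we may take $\theta=1$. For $k\in Z$ put $\delta_k=4^k$, and let

$$J=\lfloor\log_4(2\sqrt n)\rfloor+1.$$

An interval whose endpoints are in the ratio $2\sqrt n$ contains at most $J$ of the numbers $\delta_k$.

*Step 1: nested approximations.* We construct trajectories $y^{(k)}$ with

$$\|y(t)-y^{(k)}(t)\|\le\delta_k\qquad\text{for all } t. \tag{3}$$

If $\delta_k\ge\max_t\|y(t)\|$, take $y^{(k)}=0$, with no resets. For smaller $k$, proceed downwards. The trajectory $y^{(k)}$ starts at zero and keeps its value except at its *reset times*, when it is set to $y(t)$. It is reset whenever $y^{(k+1)}$ is reset. It is also reset at any other time $t$ for which $\|y(t)-y^{(k)}(t-1)\|>\delta_k$. Call these latter resets *new*, and let $N_k$ be their number. Then (3) holds.

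The difference $y^{(k)}-y^{(k+1)}$ is initially zero, and it returns to zero at each reset of $y^{(k+1)}$. At a new reset it takes the value $y(t)-y^{(k+1)}(t)$, and it keeps this value until the next reset of $y^{(k)}$. It is therefore a sum of $N_k$ *pulses*. Each pulse equals a constant vector $v$, with $\|v\|\le4\delta_k$, on an interval of time and vanishes elsewhere. These intervals are disjoint.

*Step 2: counting the new resets.* Let $\|v\|>\delta$, and put $a=\delta/(2\sqrt n)$ and $e_i=|v_i|/\|v\|$. Each interval $[a,a+\delta e_i/2]$ lies in $[a,\delta]$. Since $\sum e_i^2=1$ and $\sum e_i\le\sqrt n$,

$$\begin{aligned}
\int_a^\delta\sum_i(|v_i|-u)_+\,du&\ge\sum_i\frac{\delta e_i}{2}\Big(|v_i|-a-\frac{\delta e_i}{4}\Big)\\
&\ge\frac\delta2\Big(\|v\|-\frac\delta2-\frac\delta4\Big)\ge\frac{\delta^2}{8}.
\end{aligned} \tag{4}$$

Between a new reset of $y^{(k)}$ and the preceding reset (or time 0), the increment of $y$ has norm greater than $\delta_k$. So does the increment of $x$. These $N_k$ time intervals are disjoint, so (4) and Lemma 1(iv) give

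$$N_k\delta_k^2\le8\int_{\delta_k/(2\sqrt n)}^{\delta_k}V_{u/2}(x)\,du.$$

Each $u>0$ lies in at most $J$ of these ranges of integration. Therefore

$$\sum_kN_k\delta_k^2\le8J\int_0^\infty V_{u/2}(x)\,du=8J\,W(x)^2. \tag{5}$$

*Step 3: following $y$ with little movement.* Fix $s>0$, and let $k_0$ be the largest $k$ with $\delta_k\le s$. By (3), $y$ is within $s$ of

$$y^{(k_0)}=\sum_{k\ge k_0}\big(y^{(k)}-y^{(k+1)}\big).$$

Every index in this sum has $\delta_k>s/4$. At most $J$ of them have $\delta_k\le s\sqrt n/2$. For those indices, shorten every pulse by replacing each block $v_i$ with the vector of the same direction and of length $(|v_i|-s/J)_+$. Leave the pulses of the other indices unchanged. Since the pulses of one index are disjoint in time, the resulting trajectory is within $2s$ of $y$ in the norm $\|\cdot\|_\infty$.

We bound the contribution of a pulse $v$ of index $k$ to the variation of this trajectory, integrated over $s$.

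- When shortened, it contributes at most $2\sum_i(|v_i|-s/J)_+$. The integral of this over $s>0$ is $J\|v\|^2\le16J\delta_k^2$.
- When unchanged, it contributes at most $2\sqrt n\|v\|\le8\sqrt n\,\delta_k$. This occurs only for $s<2\delta_k/\sqrt n$, so the integral is at most $16\delta_k^2$.

Together with (5), these bounds yield

$$W(y)^2=4\int_0^\infty V_{2s}(y)\,ds\le64(J+1)\sum_kN_k\delta_k^2\le512\,J(J+1)\,W(x)^2.$$

Finally $\sqrt{J(J+1)}\le J+\frac12\le\frac14(8+\log_2n)$ and $\sqrt{512}<24$. □

Decompositions into step functions like that of step 1 are standard in the study of square variation. See Hadac, Herr and Koch [11], and the variational Rademacher–Menshov theorem of Lewko and Lewko [14]. The feature needed here is that each scale in one norm meets only $J$ scales in the other, so that $p$ disappears from the bound.

**Proof of Theorem 1.** Translate so that $x^*=0$, and hence $T(0)=0$. Let $W[a,p]$ be the value of $W$ on the trajectory $(x^a,\dots,x^p)$. By Lemma 2, its value on $(T(x^a),\dots,T(x^p))$ is at most $qW[a,p]$.

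Until block $i$ is first relaxed, $x_i^t=x_i^0$. Afterwards $x_i^t=T_i(x^\tau)$, where $\tau<t$ is the read time of its latest relaxation. This $\tau$ is nondecreasing in $t$. Thus $(x^0,\dots,x^p)$ is the sum of two trajectories:

- a resampling of $(T(x^0),\dots,T(x^p))$;
- a trajectory $z$ whose block $i$ equals $x_i^0$ until the first relaxation of that block, and zero afterwards.

Shortening each block of $z$ by $s$ shows that $V_s(z)\le2\sum_i(|x_i^0|-s)_+$. Hence $W(z)\le\sqrt2\|x^0\|$. Lemma 1 now gives $W[0,p]\le\sqrt2\|x^0\|+qW[0,p]$, that is,

$$W[0,p]\le\frac{\sqrt2\,\|x^0\|}{1-q}\qquad\text{for every } p.$$

For $t\ge t_{r+1}$, the latest read time of every block is at least $t_r$. So for $p\ge t_{r+1}$ the trajectory $(x^{t_{r+1}},\dots,x^p)$ is a resampling of $(T(x^{t_r}),\dots,T(x^p))$, and

$$W[t_{r+1},p]\le qW[t_r,p].$$

Induction and Lemma 1(i) give (2). Admissibility makes every $t_r$ finite, so $x^t\to x^*$. □

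## 3. Applications to variational inequalities and network equilibrium.

**Diagonalization.** Suppose that $F_i(x)=G_i(x_i)+M_i(x)$. Here each $G_i$ is continuous and strongly monotone on $\Phi_i$ with modulus $l$, and the interaction $M$ is $\theta$-Lipschitz on $\Phi$. Let $T_i(x)$ be the solution of $VIP(\Phi_i,\,G_i(\cdot)+M_i(x))$. In a multiclass traffic model, $\Phi_i$ is the flow polytope of class $i$, and $T_i$ equilibrates that class with the interactions frozen.

**Corollary 1.** *If $c_n\theta<l$, then diagonalization converges to the solution of $VIP(\Phi,F)$ under every admissible schedule.*

**Proof.** Adding the inequalities that define $T_i(x)$ and $T_i(y)$ gives

$$l\,|T_i(x)-T_i(y)|\le|M_i(x)-M_i(y)|.$$

Hence $T$ is $(\theta/l)$-Lipschitz. Its fixed point solves $VIP(\Phi,F)$, and Theorem 1 applies. □

**Arbitrary asymmetry.** Now let $F$ be any $L$-Lipschitz mapping on $\Phi$ that is strongly monotone with modulus $l$. Put

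$$P(x)=\operatorname{Proj}_\Phi\big(x-(l/L^2)F(x)\big).$$

To relax block $i$, apply $P$ a total of $k$ times to the iterate that has been read, and write back only block $i$ of the result. This uses only the blocks within distance $k$ of $i$ in the dependency graph of $F$.

**Corollary 2.** *If $k\ge2(L/l)^2\ln(2c_n)$, this method converges to the solution $x^*$ of $VIP(\Phi,F)$ under every admissible schedule, and $\|x^t-x^*\|\le3\cdot2^{-r}\|x^0-x^*\|$ for $t\ge t_r$.*

**Proof.** The mapping $P$ has the fixed point $x^*$ and Lipschitz constant at most $(1-l^2/L^2)^{1/2}$. Hence $T=P^k$ satisfies (1) with $\theta=1/(2c_n)$. □

For fixed $L/l$, a look-ahead of $O(\log\log n)$ steps therefore suffices, where the maximum-norm argument asks for a number of order $\log n$.

**Node relaxation.** Consider a network without loops whose $n$ nodes are markets with prices $\lambda_i$. The flow on arc $(i,j)$ is $\varphi_{ij}(\lambda_j-\lambda_i)$, where $\varphi_{ij}:R\to R$ is continuous and nondecreasing. This covers continuous, strictly increasing arc costs with lower and upper bounds on the flow.

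The net supply at node $i$ is $h_i(\lambda_i)+M_i(\lambda)$. We assume that $h_i$ is continuous, that $h_i(u)-h_i(u')\ge l(u-u')$ for $u\ge u'$ with $l>0$, and that $M:R^n\to R^n$ is $\theta$-Lipschitz. The mapping $M$ represents the cross-price effects, and no symmetry or sign condition is imposed on it. With

$$G_i(\lambda)=h_i(\lambda_i)+\sum_{(j,i)}\varphi_{ji}(\lambda_i-\lambda_j)-\sum_{(i,j)}\varphi_{ij}(\lambda_j-\lambda_i),$$

the equilibrium condition is $G(\lambda)+M(\lambda)=0$. If $\theta<l$, the left side is continuous and strongly monotone, so there is a unique equilibrium $\lambda^*$.

At step $t$, node relaxation changes only the price of node $i=i_t$, choosing it so that

$$G_i(\lambda^{t+1})+M_i(\lambda^{\tau_t})=0. \tag{6}$$

This price exists and is unique, because $G_i$ is continuous and increases at rate at least $l$ in $\lambda_i$. Neighbouring prices are read without delay, while the interaction term may be outdated. When $M=0$, this is the price adjustment of Bertsekas and El Baz [4].

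**Theorem 2.** *If $c_n\theta<l$, then node relaxation converges to $\lambda^*$ from every starting point under every admissible schedule, whatever the network and the functions $\varphi_{ij}$.*

This does not follow from Theorem 1, since steep arc functions can make (6) far from a strong contraction. We use instead an estimate in the maximum norm and an estimate of the variation, combined as in nonlinear interpolation theory (Tartar [21]).

**Proof.** Translate the prices and move constants into $h$, so that $\lambda^*=0$ and $G(0)=M(0)=0$. Fix the order $(i_t)$ and a horizon $p$. For a starting point $\mu^0$ and a trajectory $b$ of length $p$, let $R(\mu^0,b)=(\mu^0,\dots,\mu^p)$ be generated by changing, at step $t$, the price of node $i=i_t$ so that $G_i(\mu^{t+1})=b_i(t+1)$.

*(a) If $\|\mu^0-\bar\mu^0\|_\infty\le s$ and $\|b(t)-\bar b(t)\|_\infty\le ls$ for all $t$, then $R(\mu^0,b)$ and $R(\bar\mu^0,\bar b)$ stay within $s$ of each other in the norm $\|\cdot\|_\infty$.*

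Suppose that $\mu^t\le\bar\mu^t+s\mathbf 1$, and let $i=i_t$. Give node $i$ the price $\bar\mu_i^{t+1}+s$, and give the other nodes their prices in $\mu^t$. Since $G_i$ is nonincreasing in the other prices, its value at this point is at least

$$G_i(\bar\mu^{t+1}+s\mathbf 1)\ge\bar b_i(t+1)+ls\ge b_i(t+1).$$

Hence $\mu_i^{t+1}\le\bar\mu_i^{t+1}+s$. Induction and symmetry prove (a).

*(b) We have* $\operatorname{var}(R(\mu^0,b))\le\|\mu^0\|_1+\big(\|G(\mu^0)\|_1+\operatorname{var}(b)\big)/l$.

Consider the total imbalance $\|G(\mu^t)-b(t)\|_1$. Replacing $b(t)$ by $b(t+1)$ raises it by at most $\|b(t+1)-b(t)\|_1$. The price of node $i$ then moves by some amount $\Delta$, which removes the imbalance of that node.

All terms of $G_i$ move in the same direction. The imbalance removed therefore equals the absolute change in $h_i$, which is at least $l|\Delta|$, plus the absolute changes in the incident flows. Only these changes in flow are passed to other nodes. So the price move lowers the total imbalance by at least $l|\Delta|$. Summing over $t$ proves (b).

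Let $\lambda=(\lambda^0,\dots,\lambda^p)$ be the actual trajectory. Put $f_i(t)=-M_i(\lambda^\tau)$, where $\tau$ is the read time of the latest relaxation of $i$ before time $t$, and put $f_i(t)=0$ if there has been none. Then $\lambda=R(\lambda^0,f)$. Moreover $f$ is a resampling of $(-M(\lambda^0),\dots,-M(\lambda^p))$, so Lemmas 1 and 2 give

$$W(f)\le c_n\theta\,W(\lambda). \tag{7}$$

For $s>0$, let $b$ attain $V_{ls}(f)$. By (a), $\lambda$ is within $s$ of $R(\lambda^0,b)$. If $s\ge\|\lambda^0\|_\infty$, it is also within $s$ of $R(0,b)$. Put $C=\|\lambda^0\|_1+\|G(\lambda^0)\|_1/l$. Then (b) gives

$$V_s(\lambda)\le\frac1lV_{ls}(f)+\begin{cases}C&\text{if } s<\|\lambda^0\|_\infty,\\0&\text{otherwise.}\end{cases}$$

Integrating and using (7), we obtain

$$\big(1-(c_n\theta/l)^2\big)\,W(\lambda)^2\le2C\|\lambda^0\|_\infty.$$

Thus $W(\lambda)$ is bounded independently of $p$.

If some price were not a Cauchy sequence, it would change by at least $3\varepsilon$ on infinitely many disjoint intervals, for some $\varepsilon>0$. By Lemma 1(iv), $V_\varepsilon(\lambda)$ would tend to infinity with $p$, and so would $W(\lambda)$. Hence $\lambda^t$ converges. Passing to the limit in (6), along the relaxations of each node, shows that the limit is $\lambda^*$. □

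## 4. Examples of divergence.

**The cyclic order.** Let $H_n=1+1/2+\dots+1/n$.

**Theorem 3.** *Let $n\ge2$ and $\theta>\pi/(2(H_n-1))$. There is a skew-symmetric matrix $M$, of spectral norm at most $\theta$, such that the cyclic Gauss–Seidel method for $x+Mx=0$, without delays, produces unbounded iterates from some starting point.*

**Proof.** Put $\beta=\theta/\pi$, $M_{ii}=0$, and $M_{ij}=\beta/(j-i)$ for $i\ne j$. Hilbert's inequality gives $\|M\|\le\pi\beta=\theta$.

Write $M=Z^\top-Z$, where $Z\ge0$ is strictly lower triangular. One sweep maps $x$ to $-Sx$, where $S=(I-Z)^{-1}Z^\top\ge0$. The largest eigenvalue $\gamma$ of $Z+Z^\top$ has an eigenvector $v\ge0$ and satisfies

$$\gamma\ge\frac1n\mathbf 1^\top(Z+Z^\top)\mathbf 1=\frac{2\beta}{n}\sum_{k=1}^{n-1}\frac{n-k}{k}=2\beta(H_n-1)>1.$$

From $Z^\top v=(I-Z)v+(\gamma-1)v$ we get

$$Sv=v+(\gamma-1)(I-Z)^{-1}v\ge\gamma v.$$

Hence $S^kv\ge\gamma^kv$ for all $k$. □

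The matrix is the classical example for triangular truncation [13]. Theorems 1 and 3 show that the largest Lipschitz constant tolerated under all admissible schedules is of exact order $1/\log n$. The same is true for all orders without delays.

**Every matrix of large scaled norm.** The Euclidean norm is also the right measure for each individual linear problem, once the units of the variables are optimized. For a real $n\times n$ matrix $E$, define

$$\nu(E)=\inf\{\|DED^{-1}\|:\ D\text{ positive diagonal}\},$$

where $\|\cdot\|$ is the spectral norm. This number can be approximated by bisection and semidefinite programming.

**Theorem 4.** *Let $E$ have zero diagonal, and apply the relaxation algorithm to $T(x)=Ex$ with scalar blocks.*

*(a) If $\nu(E)<1/c_n$, the iterates tend to zero for every starting point and every admissible schedule.*

*(b) If $\nu(E)\ge8$, the iterates are unbounded for some starting point and some admissible schedule with bounded delays.*

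Part (a) is Theorem 1 in the variables $Dx$. Part (b) is proved in the appendix.

**Remark.** Up to the logarithm, $\nu(E)$ thus plays for admissible schedules the role that $\rho(|E|)$ plays in the theorem of Chazan and Miranker. The two can be far apart. For a multiple of a conference matrix, $\rho(|E|)=\sqrt{n-1}\,\nu(E)$.

## Conclusion.

The results above establish the following about relaxation without a potential function:

1. A Euclidean Lipschitz constant of order $1/\log n$ permits every admissible schedule, and this order cannot be improved.
2. For linear iterations with zero diagonal, a computable scaled norm decides convergence under all admissible schedules, within a factor $O(\log n)$.
3. Strongly monotone Lipschitz problems over product sets can be relaxed in any order after a doubly logarithmic look-ahead, for a fixed condition number.
4. Node relaxation among elastic markets tolerates asymmetric interactions of relative size of order $1/\log n$, independently of the network.

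Other work on asymmetric or asynchronous problems restricts the schedule. The order is random in Avron, Druinsky and Gupta [1], random or greedy in Frommer and Szyld [10], and cyclic in Wei, Cai and Diakonikolas [22]. It has bounded gaps and delays in Combettes and Eckstein [8]. Some of these methods, in return, apply to merely monotone problems, which ours does not. One can also impose a synchronous iteration by making processors wait, whereas here no block ever waits.

The constant in $c_n$ has not been optimized, and $c_n<\sqrt n$ only when $n$ exceeds about 18,000. Exact arithmetic is assumed. Theorem 2 requires an elastic supply at every node and gives no rate. We do not know how much asymmetry can be added to a general symmetric positive definite system before convergence in an arbitrary order is lost.

## APPENDIX

### PROOF OF THEOREM 4(b)

The scaled norm is known to govern stability against general time-varying diagonal perturbations (Shamma [20]), and the separation argument in step 1 is standard in that theory. Here the perturbation must be produced by delays alone.

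We use Grothendieck's inequality with Krivine's bound [12]. For a real matrix $(a_{ij})$ and unit vectors $u_i,v_j$ of a Hilbert space,

$$\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\le1.79\max_{\varepsilon_i,\varepsilon'_j=\pm1}\sum_{i,j}a_{ij}\varepsilon_i\varepsilon'_j. \tag{8}$$

*Step 1: sign patterns that $E$ amplifies.* Consider the convex cone of matrices $64Q-E^\top QE$, with $Q$ nonnegative and diagonal. If one of them were positive definite, then $Q$ would be positive and $D=Q^{1/2}$ would give $\|DED^{-1}\|<8$, contrary to the hypothesis. Separating this cone from the positive definite matrices yields a nonzero positive semidefinite $\Gamma$ with

$$(E\Gamma E^\top)_{ii}\ge64\,\Gamma_{ii}\qquad\text{for all } i.$$

Write $\Gamma_{ij}=\langle g_i,g_j\rangle$ and $\sigma_i=\|g_i\|$. Then $\|\sum_jE_{ij}g_j\|\ge8\sigma_i$.

Let $\Sigma$ be the finite set of vectors $z$ with $|z_j|=\sigma_j$ for all $j$. Let $w$ be a probability vector on $\{i:\sigma_i>0\}$. Apply (8) with $a_{ij}=w_iE_{ij}\sigma_j/\sigma_i$, with $v_j$ in the direction of $g_j$, and with $u_i$ in the direction of $\sum_jE_{ij}g_j$. This gives

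$$\max_{z\in\Sigma}\sum_iw_i\frac{|(Ez)_i|}{\sigma_i}\ge\frac8{1.79}>4.4.$$

By the minimax theorem, some distribution on $\Sigma$ gives $|(Ez)_i|/\sigma_i$ a mean greater than $4.4$ for every $i$ with $\sigma_i>0$. Its probabilities may be taken rational. Allowing repetitions, we obtain $z^1,\dots,z^m\in\Sigma$ with

$$\frac1m\sum_{a=1}^m|(Ez^a)_i|\ge4.4\,\sigma_i\qquad\text{for all } i. \tag{9}$$

*Step 2: a random resampling that amplifies on average.* Put $K=4m+1$. A *table* is a list $X=(X(1),\dots,X(K))$ of vectors of $R^n$. Nondecreasing maps $\pi_1,\dots,\pi_n$ of $\{1,\dots,K\}$ into itself define a linear operator $A$ on tables by

$$(AX)_i(k)=\big(EX(\pi_i(k))\big)_i. \tag{10}$$

Consider the nonzero table

$$\hat X=(0,\ z^1,\ 0,\ -z^1,\ 0,\ z^2,\ 0,\ -z^2,\ \dots,\ 0,\ -z^m,\ 0).$$

For each $i$, choose $\pi_i$ at random as follows. With probability $1-\omega_i$, to be fixed below, take $\pi_i\equiv1$. Otherwise choose a sign $\varepsilon$ and a shift $j\in\{1-m,\dots,m-1\}$, uniformly and independently.

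For each $a$ with $1\le a\le m$ and $1\le a+j\le m$, send the position of $\varepsilon z^a$ to the position of $z^{a+j}$ or of $-z^{a+j}$. Choose between them so that the $i$-th component of the image under $E$ is zero or has the sign of $\varepsilon z_i^a$. Send each remaining position to the zero entry that follows the last position used so far, or to position 1 if none has been used. The map $\pi_i$ is nondecreasing.

At the zero positions of $\hat X$, the entry $(A\hat X)_i(k)$ is zero. At the position of $\varepsilon z^a$, if $\sigma_i>0$, its expectation is

$$\operatorname{sign}(\varepsilon z_i^a)\,\frac{\omega_i}{2(2m-1)}\sum_{a'=1}^m|(Ez^{a'})_i|.$$

By (9), we can choose $\omega_i\in[0,1]$ so that this equals $1.1\,\varepsilon z_i^a$. If $\sigma_i=0$, take $\omega_i=0$. The mean operator $\bar A$ then satisfies $\bar A\hat X=1.1\,\hat X$.

Since $\limsup_b|\operatorname{tr}\bar A^b|^{1/b}=\rho(\bar A)>1$, there is an integer $b$ with $|\operatorname{tr}\bar A^b|>nK$. This trace is the expected trace of a product of $b$ independent copies of $A$. Hence some product $\Pi$ of $b$ operators of the form (10) has $|\operatorname{tr}\Pi|>nK$. The space of tables has dimension $nK$, so $\rho(\Pi)>1$.

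*Step 3: the schedule.* The tables whose orbit under $\Pi$ is bounded form a proper subspace. Let $e_i$ be the $i$-th unit vector. The tables

$$(e_i,\dots,e_i,0,\dots,0),$$

with between 1 and $K$ copies of $e_i$ and with $1\le i\le n$, form a basis. One of them, say $X^0$, therefore has an unbounded orbit.

Start from $x^0=e_i$, for the index $i$ of $X^0$, and relax coordinate $i$ with read time 0. Since $E_{ii}=0$, this gives $x^1=0$. The entries of $X^0$ are thus iterates, listed in nondecreasing order of time.

Suppose that a table $X$ of iterates has been produced, in nondecreasing order of time. To produce $AX$, take $k=1,\dots,K$ in turn. For each $k$, relax every coordinate $j=1,\dots,n$, reading the iterate $X(\pi_j(k))$. After these $n$ steps the current iterate is $(AX)(k)$.

Apply the factors of $\Pi$ in this way, periodically. The read times of each coordinate are nondecreasing and tend to infinity, and the delays are at most $2nK+1$. The schedule is therefore admissible, and the iterates include the entries of the unbounded sequence $X^0,\Pi X^0,\Pi^2X^0,\dots$ □
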